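# On the Possible Limits of Posteriors in Survival Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Lee found priors whose posteriors converge to $\int\alpha\,dA^*$ instead of the true cumulative hazard $A^*$, whatever the censoring distribution. We determine how far this example can be varied when the prior is arbitrary. The study interval is finite, true hazard rates are positive and continuous, and censored observations enter the posterior through their likelihood. Suppose that at every such hazard rate the posterior has a finite nonrandom limit, which is the same for an open set of censoring hazards. We prove that the limit is the area under the true hazard curve, computed with a fixed measure in place of Lebesgue measure, up to the mass of the curve itself. Every locally finite measure that charges no such curve occurs. If the limit is also continuous in $A^*$ under the sup-norm, it equals $\int\alpha\,dA^*$ plus a fixed term, with $\alpha$ bounded and nonnegative. Continuous limits that may depend on the censoring are also characterized, by a cyclic monotonicity condition.

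*Key words and phrases.* Survival model, posterior inconsistency, right censoring, extended beta process, cyclic monotonicity.

## 1. Introduction

Let survival times with cumulative hazard function (chf) $A^*$ be observed under independent right censoring. Kim and Lee (2001) gave sufficient conditions for posterior consistency with neutral to the right priors. They also enlarged the beta processes of Hjort (1990) to a class of *extended beta processes*, indexed in part by a positive continuous function $\alpha$. The proof of their Theorem 3.1 shows that, for continuous $A^*$, the posterior of the chf converges to

$$\int_0^t\alpha(s)\,dA^*(s). \tag{1.1}$$

The censoring distribution does not appear in (1.1). Two studies of the same population with different patterns of dropout therefore agree on the same wrong answer. In this paper we ask which other wrong answers can be reproduced in this way, by any prior at all.

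Limits of inconsistent posteriors have mostly been computed one class of priors at a time. Further asymptotic theory for neutral to the right priors is in Dey, Erickson and Ramamoorthi (2003) and Kim and Lee (2004). For uncensored continuous data, mixtures of the truth and the prior guess arise as limits under two-parameter Poisson–Dirichlet priors [James (2008)], Gibbs-type priors [De Blasi, Lijoi and Prünster (2013)] and mixtures of Dirichlet processes [Linero (2026)]. In misspecified dominated models the limit is, under regularity conditions, a Kullback–Leibler projection [Berk (1966), Kleijn and van der Vaart (2006)]. For survival data this projection generally changes with the censoring distribution [Hjort (1992)]. We know of no earlier description of the limits that are possible in the censorship model when the prior is unrestricted.

The answer has a simple geometric form. The true chf is the area under the graph of the hazard rate $a$. We show that a limit which is free of the censoring must be

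$$\mu\{(s,c):s\le t,\ 0\le c<a(s)\} \tag{1.2}$$

for a measure $\mu$ that does not depend on $a$, apart from the mass of the graph itself. If the limit is continuous in $A^*$ under the sup-norm, then (1.2) reduces to (1.1) plus a fixed term, with $\alpha$ bounded and nonnegative. Under these two requirements, then, the example of Kim and Lee is essentially the only one, even outside the neutral to the right class.

Neither requirement can be dropped. There is a prior that learns the hazard rate $a^2$ under every censoring distribution we consider. There is another that learns the hazard rate with time reversed, provided that nobody is censored before the study ends.

The proofs compare experiments that have the same deaths but different censored observations. This yields cyclic monotonicity in the sense of Rockafellar (1970), a property used to test rationalizability in economics by Afriat (1967) and Rochet (1987). Our priors use hazards that live on small cells containing the data, an idea taken from the counterexample of Barron, Schervish and Wasserman (1999), with rapidly decreasing weights in the manner of Freedman (1963).

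Section 2 describes the model. Section 3 introduces the priors used in our constructions and gives the time reversal example. The general theorems are stated in Section 4 and proved in Section 5.

## 2. Posterior distributions and their limits

Choose the unit of time so that the study ends at 1. Let $\mathcal H$ be the set of strictly positive continuous functions on $[0,1]$, and let $\mathcal A$ be the set of continuous chfs on $[0,1]$. Both carry the sup-norm. Write $C^1$ for the continuously differentiable functions on $[0,1]$, with the usual norm, and put $C^1_+=C^1\cap\mathcal H$.

The survival times $X_i$ are iid with distribution function $F^*$, whose hazard rate on $[0,1]$ is $a\in\mathcal H$. Thus $A^*(t)=\int_0^ta$. The censoring times are $C_i=\min(C_i',1)$, where the $C_i'$ are iid, independent of the $X_i$, and have hazard rate $\gamma\in\mathcal H\cup\{0\}$ on $[0,1]$. The data are $T_i=\min(X_i,C_i)$ and $\delta_i=I(X_i\le C_i)$ for $i\le n$. Put $Y_n(t)=\sum_{i\le n}I(T_i\ge t)$. Let $\xi_1,\xi_2,\ldots$ be the observed death times in order of their indices, and let $k=k_n$ be their number among the first $n$ observations.

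Let $\mathcal M$ be the space of finite measures on $[0,1]$ with the weak topology. We write $\langle f,B\rangle=\int f\,dB$ and $|B|=B[0,1]$. A distribution function $F$ with $F(1)<1$ is represented by the measure $B\in\mathcal M$ given by

$$B[0,t]=-\log(1-F(t)).$$

For continuous $F$ this is the chf. We identify a chf with its measure, and a hazard rate $b$ with the measure $b(t)\,dt$.

A prior $\Pi$ is any probability measure on distribution functions on $[0,\infty)$. It may charge those with $F(1)=1$, which we regard as lying outside $\mathcal M$. For each $k$, fix a version $\Pi^{(k)}$ of the posterior given $k$ exact observations, symmetric in those observations. The posterior given the censored data is

$$\Pi_n(dF)=Z^{-1}\prod_{i:\delta_i=0}(1-F(T_i))\;\Pi^{(k)}(dF\mid\xi_1,\ldots,\xi_k), \tag{2.1}$$

where $Z$ is the normalizing constant. We set $\Pi_n=0$ if $Z=0$.

REMARK. Some convention on versions is unavoidable, since the true law of the data may be singular to its prior predictive law. Bayes' formula for a dominated prior has the form (2.1). So does the neutral to the right posterior of Hjort (1990) and Kim (1999), which is the one used by Kim and Lee (2001).

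We say that the posterior *converges to* $B^*\in\mathcal M$ *at* $(a,\gamma)$ if $\Pi_n(B\in U)\to1$ in probability for every neighborhood $U$ of $B^*$. It is *consistent* if $B^*=A^*$. Convergence of the chf to a continuous limit in the sup-norm, as in (1.1), implies convergence in this sense.

A prior has the *censoring-free limit* $L:\mathcal H\to\mathcal M$ if there is a nonempty open set $\mathcal G\subset\mathcal H$ such that the posterior converges to $L(a)$ at every $(a,\gamma)\in\mathcal H\times\mathcal G$. The set $\mathcal G$ may be arbitrarily small. For example, it may be $\{\gamma\in\mathcal H:\sup\gamma<\varepsilon\}$.

## 3. Inconsistency of step function priors

By a *step function prior* we mean a prior concentrated on countably many hazard rates that are step functions, with its atoms dense in the nonnegative part of $L^1[0,1]$. All these hazard rates are set equal to 1 after time 1. The posterior is given by Bayes' formula with likelihood

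$$\ell_n(b)=\prod_{i=1}^kb(\xi_i)\,\exp(-\langle Y_n,b\rangle).$$

For $k\ge2$, divide $[0,1]$ into $k^4$ equal intervals, the *cells of level* $k$. Let $\mathcal J_k$ be the family of unions of exactly $k$ of these cells. A hazard rate is *carried by* $J\in\mathcal J_k$ if it is a positive constant on each cell of $J$ and vanishes on $[0,1]\setminus J$.

**LEMMA 1.** *For each $k\ge2$ and $J\in\mathcal J_k$, let $W_J$ be a nonzero finite measure on finitely many hazard rates carried by $J$. There is a step function prior such that, for every $a\in\mathcal H$ and $\gamma\in\mathcal H\cup\{0\}$, the following hold for all large $n$ with probability 1.*

(i) *The $k=k_n$ deaths lie in distinct cells of level $k$. Call their union $J_n$.*

(ii) *$\Pi_n$ is within $2^{-k}$ in total variation of the probability measure proportional to $\ell_n\,dW_{J_n}$.*

PROOF. List the nonnegative step functions with rational values and knots so that each occurs infinitely often. Let $h_k$ be the $k$th term, changed to 0 on $[0,k^{-1/2}]$. These functions are dense in the nonnegative part of $L^1[0,1]$.

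Let $Q_k$ be $\sum_{J\in\mathcal J_k}W_J$ plus a unit mass at $h_k$. Choose $M_k\ge1$ to bound both the total mass of $Q_k$ and the hazard rates it charges. Put

$$\lambda_k=\min_{J\in\mathcal J_k}\int\big(\min_Jb\big)^k\exp\Big(-k^2\int_0^1b\Big)\,W_J(db)>0.$$

Set $\pi_2=1$ and choose $\pi_l>0$ recursively so that

$$\pi_lM_l^{l+1}\le2^{-l}\min_{2\le k<l}\pi_k\lambda_k. \tag{3.1}$$

Let $\Pi$ be the finite measure $\sum_l\pi_lQ_l$, normalized.

The $\xi_i$ are iid with a density bounded away from 0 and $\infty$. The probability that two of $\xi_1,\ldots,\xi_{l+1}$ share a cell of level $l$ is $O(l^{-2})$. By the Borel–Cantelli lemma, they occupy distinct cells for all $l\ge l_0$, where $l_0$ is random and finite. This proves (i). It also shows that no $J\in\mathcal J_l$ with $l_0\le l<k$ contains all $k$ deaths. The same is eventually true for each $l<l_0$, because every cell of level $l$ eventually contains a death.

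Another application of the Borel–Cantelli lemma shows that, for large $k$, one of $\xi_1,\ldots,\xi_k$ lies in $[0,k^{-1/2}]$. Then $\ell_n(h_l)=0$ for all $l\le k$. Hence only $W_{J_n}$ contributes to the posterior among the levels $l\le k$.

Since $n\le k^2$ eventually, this contribution has unnormalized mass at least $\pi_k\lambda_k$. By (3.1), the levels $l>k$ contribute at most $2^{-k}\pi_k\lambda_k$. This proves (ii). □

For $B\in\mathcal M$ and $J\in\mathcal J_k$, define a hazard rate $B^J$ carried by $J$ as follows. Move the mass of $B$ at each point to the nearest cell of $J$, breaking ties to the left. Add mass $k^{-2}$ to every cell of $J$, and spread the mass uniformly within cells. Then $|B^J|=|B|+1/k$. With probability 1 the deaths become dense, so for each continuous $f$,

$$\sup_{B\in\mathcal M}\frac{|\langle f,B^{J_n}\rangle-\langle f,B\rangle|}{1+|B|}\to0. \tag{3.2}$$

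When nobody is censored before time 1, the shape of the limit can be prescribed freely.

**THEOREM 3.1.** *Let $L:\mathcal A\to\mathcal M$ be continuous, with $|L(A)|=A(1)$ for all $A$. There is a step function prior whose posterior converges to $L(A^*)$ with probability 1 at $(a,0)$, for every $a\in\mathcal H$.*

PROOF. For $J\in\mathcal J_k$, let $K_J$ be the uniform distribution function on $J$, and let $t_1,\ldots,t_k$ be the left endpoints of its cells. For $\theta\in\{1/k,\ldots,(k-1)/k\}$, put

$$b_\theta=\big(L(-\log(1-\theta K_J))\big)^J.$$

Let $b_{\theta1},\ldots,b_{\theta k}$ be the values of $b_\theta$ on the cells, and let $S_\theta$ be its survival function. Then $S_\theta(1)=e^{-1/k}(1-\theta)\ge1/(2k)$. Apply Lemma 1, with $W_J$ giving $b_\theta$ the mass $\theta^k/\prod_i b_{\theta i}S_\theta(t_i)$.

For $\gamma=0$ the likelihood is $S_\theta(1)^{n-k}\prod_ib_\theta(\xi_i)S_\theta(\xi_i)$. Each cell of $J_n$ contains one death, so

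$$S_\theta(1)\le\frac{\prod_iS_\theta(\xi_i)}{\prod_iS_\theta(t_i)}\le1.$$

The posterior weight of $\theta$ is therefore proportional to $\theta^k(1-\theta)^{n-k}$ times a factor in $[1/(2k),1]$. There are fewer than $n$ values of $\theta$, and $k/n\to F^*(1)\in(0,1)$. Hence the posterior of $\theta$ concentrates at $F^*(1)$.

By the Glivenko–Cantelli theorem, $K_{J_n}\to F^*/F^*(1)$ uniformly on $[0,1]$. The continuity of $L$ and (3.2) complete the proof. □

EXAMPLE (Time reversal). Take $L(A)[0,t]=A(1)-A(1-t)$. At $(a,0)$ the posterior converges to the distribution with hazard rate $a(1-t)$. It is consistent at every exponential distribution, but it mistakes every strictly increasing hazard rate for a decreasing one.

## 4. Main results

We begin with limits that may depend on the censoring. For $q\in\mathcal H$, define the open convex set

$$D(q)=\{y\in C^1_+:-y'>q\text{ on }[0,1]\}.$$

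Each $y\in D(q)$ determines a pair in $\mathcal H\times\mathcal H$, namely

$$a=q/y,\qquad\gamma=-(y'+q)/y. \tag{4.1}$$

Under this pair, $\Pr(T_1\ge t)=y(t)/y(0)$ and $\Pr(T_1\in dt,\delta_1=1)=q(t)\,dt/y(0)$. Varying $y$ with $q$ fixed thus changes the numbers at risk but not the distribution of the observed deaths. For a map $L$ on $\mathcal H\times\mathcal H$, write $L[q,y]$ for its value at (4.1).

**THEOREM 4.1.** *Let $L:\mathcal H\times\mathcal H\to\mathcal M$ be continuous. There is a prior whose posterior converges to $L(a,\gamma)$ at every $(a,\gamma)\in\mathcal H\times\mathcal H$ if and only if*

$$\sum_{j=1}^r\langle y_{j+1}-y_j,\,L[q,y_j]\rangle\ge0 \tag{4.2}$$

*for all $q\in\mathcal H$, $r\ge2$ and $y_1,\ldots,y_r\in D(q)$, where $y_{r+1}=y_1$. In that case a step function prior can be used, and the convergence holds with probability 1.*

An *area measure* is a Borel measure $\mu$ on $[0,1]\times[0,\infty)$ that is finite on bounded sets. For $a\in\mathcal H$ and Borel $\Gamma\subset[0,1]$, put

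$$L^-_\mu(a)(\Gamma)=\mu\{(t,c):t\in\Gamma,\ c<a(t)\},\qquad L^+_\mu(a)(\Gamma)=\mu\{(t,c):t\in\Gamma,\ c\le a(t)\}.$$

Call $\mu$ *graph-null* if it vanishes on the graph of every $a\in\mathcal H$. The two maps then coincide, and we write $L_\mu$ for either.

Our central result follows. Its first part makes no continuity assumption.

**THEOREM 4.2.** (i) *If a prior has a censoring-free limit $L$, there is a unique area measure $\mu$ such that*

$$L^-_\mu(a)\le L(a)\le L^+_\mu(a)\qquad\text{for all }a\in\mathcal H. \tag{4.3}$$

*The map $L$ is continuous on $\mathcal H$ if and only if $\mu$ is graph-null.*

(ii) *For every graph-null area measure $\mu$, there is a step function prior whose posterior converges to $L_\mu(a)$ with probability 1, for all $a\in\mathcal H$ and $\gamma\in\mathcal H\cup\{0\}$.*

REMARK. The continuous censoring-free limits are therefore exactly the maps $L_\mu$. For a discontinuous limit, (4.3) leaves open how the mass on the graph is treated. The graphs of the functions $\lambda a$, $\lambda>0$, are disjoint, so this affects at most countably many members of any proportional hazards family.

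The sup-norm on chfs, which Kim and Lee use, induces a weaker topology than the sup-norm on hazard rates. Continuity in the weaker topology singles out their example.

**THEOREM 4.3.** *Suppose a prior has a censoring-free limit $L$ that is continuous with respect to uniform convergence of the true chf. Then there are $B_0\in\mathcal M$ and a bounded measurable $\alpha\ge0$ such that*

$$L(a)[0,t]=B_0[0,t]+\int_0^t\alpha(s)\,dA^*(s)\qquad\text{for all }a\in\mathcal H. \tag{4.4}$$

*If $L$ extends continuously to $\mathcal A$, then $\alpha$ can be chosen continuous outside a countable set, and so that the extension satisfies* (4.4) *for all $A^*\in\mathcal A$.*

REMARK. Every map (4.4) occurs on $\mathcal H$. Apply Theorem 4.2(ii) to the area measure $\alpha(t)\,dt\,dc$ plus a copy of $B_0$ on the line $c=0$. The term $B_0$ vanishes exactly when $L(a)\to0$ as $\sup a\to0$. Extended beta processes give the case in which $B_0=0$ and $\alpha$ is positive and continuous.

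A censoring-free limit can distort the size of a difference in hazards, but it cannot reverse its sign.

**COROLLARY 1.** *If $L$ is a censoring-free limit and $a_1<a_2$ on a Borel set $\Gamma$, then $L(a_1)(\Gamma)\le L(a_2)(\Gamma)$.*

PROOF. We have $L^+_\mu(a_1)(\Gamma)\le L^-_\mu(a_2)(\Gamma)$. Apply (4.3). □

**COROLLARY 2.** *If a censoring-free limit is correct at every exponential distribution, it is correct at every $a\in\mathcal H$.*

PROOF. By (4.3) for constant hazard rates, $\mu$ is Lebesgue measure. □

In particular, the time reversal prior of Section 3 has no censoring-free limit that agrees with its limit at $\gamma=0$, however light the censoring allowed in $\mathcal G$.

EXAMPLE (Nonlinear distortions). The area measure $2c\,dt\,dc$ gives a prior whose posterior converges to the distribution with hazard rate $a^2$, for all $a\in\mathcal H$ and $\gamma\in\mathcal H\cup\{0\}$. More generally, $\phi(a)$ can be obtained for any continuous nondecreasing $\phi:[0,\infty)\to[0,\infty)$. The continuity assumption of Theorem 4.3 therefore cannot be replaced by continuity on $\mathcal H$.

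EXAMPLE (Mixtures with the prior guess). Let $0<\sigma<1$, and let $F_0$ have hazard rate $a_0\in\mathcal H$. The map $F^*\mapsto\sigma F_0+(1-\sigma)F^*$ is the limit found by James (2008) for uncensored data. At $a=a_0+c$ with $c>0$, this mixture has hazard rate

$$a_0(t)+\frac{c(1-\sigma)e^{-ct}}{\sigma+(1-\sigma)e^{-ct}}.$$

The second term is positive and tends to 0 uniformly on $[1/2,1]$ as $c\to\infty$. By Corollary 1, no prior has this map as a censoring-free limit.

## 5. Proofs of the main results

Lemmas 2 and 3 give the two directions of Theorem 4.1. Lemmas 4 and 5 turn (4.2) into a local comparison principle for censoring-free limits.

**LEMMA 2.** *Let $q\in\mathcal H$ and $y_1,\ldots,y_r\in D(q)$, with $y_{r+1}=y_1$. Suppose the posterior of a given prior converges to $B_j$ at the pair determined by $(q,y_j)$, for each $j$. Then $\sum_j\langle y_{j+1}-y_j,B_j\rangle\ge0$.*

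PROOF. In experiment $j$, take a Poisson number of observations with mean $ny_j(0)$. The posterior still converges to $B_j$ in probability. The deaths form a Poisson process with intensity $nq$. The censored times form an independent Poisson process, whose expected count in $[t,1]$ is $n\{y_j(t)-\int_t^1q\}$. We can therefore couple the $r$ experiments so that they have exactly the same deaths. They then share the measure $\Pi^{(k)}(\cdot\mid\xi_1,\ldots,\xi_k)$ in (2.1).

Let $R_j(t)$ be the number of censored times in $[t,1]$ in experiment $j$, and let $Z_j$ be its normalizing constant. Indices are read cyclically. For $B\in\mathcal M$, the product in (2.1) equals $\exp(-\langle R_j,B\rangle)$. By the Glivenko–Cantelli theorem,

$$\sup_t\big|n^{-1}(R_{j+1}-R_j)(t)-(y_{j+1}-y_j)(t)\big|\to0\quad\text{in probability.}$$

Put $d_j=\langle y_{j+1}-y_j,B_j\rangle$. For $\varepsilon>0$, consider the neighborhood

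$$U_j=\{B:|B|<|B_j|+1,\ \langle y_{j+1}-y_j,B\rangle<d_j+\varepsilon\}.$$

With probability tending to 1, for every $j$, we have $Z_j>0$, the $j$th posterior gives $U_j$ mass at least $1/2$, and $\langle R_{j+1}-R_j,B\rangle\le n(d_j+2\varepsilon)$ on $U_j$. Restricting the integral that defines $Z_{j+1}$ to $U_j$ gives

$$Z_{j+1}\ge\tfrac12Z_j\exp\{-n(d_j+2\varepsilon)\}.$$

When these $r$ inequalities are multiplied, the normalizing constants cancel. Hence $\sum_jd_j+2r\varepsilon\ge-(r\log2)/n$. Let $n\to\infty$ and then $\varepsilon\to0$. □

**LEMMA 3.** *Let $D(q)$ be as in Section 4, or else let $D(q)=C^1_+$ for all $q$. Suppose $L[q,y]\in\mathcal M$ is defined for $q\in\mathcal H$ and $y\in D(q)$, is jointly continuous, and satisfies* (4.2). *Then there is a step function prior with the following property. For $a\in\mathcal H$ and $\gamma\in\mathcal H\cup\{0\}$, put*

$$y(t)=\Pr(T_1\ge t)/\Pr(\delta_1=1),\qquad q=ay.$$

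*If $y\in D(q)$, the posterior converges to $L[q,y]$ with probability 1.*

PROOF. The $\xi_i$ have density $q$, and $Y_n/k\to y$ uniformly with probability 1.

For $J\in\mathcal J_k$, form the histogram of the uniform distribution on $J$ with $\lceil\sqrt k\rceil$ equal bins. Interpolate linearly between bin midpoints, extend by constants at the two ends, and add $1/k$. Call the result $q_J\in\mathcal H$. The histogram for $J_n$ differs from that of the deaths by $O(k^{-1/2})$. Bernstein's inequality and the Borel–Cantelli lemma then show that $q_{J_n}\to q$ uniformly with probability 1.

We now define $W_J$. Fix a dense sequence $(\eta_l)$ in $C^1$, and consider the indices $l\le k$ with $\eta_l\in D(q_J)$. If there are none, let $W_J$ be a unit mass at the indicator of $J$. Otherwise, Theorem A.1 gives a function $\Psi=\Psi_J$ on $D(q_J)$ such that

$$\Psi(z)\le\Psi(x)+\langle z-x,L[q_J,x]\rangle\qquad\text{for }x,z\in D(q_J). \tag{5.1}$$

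Put $B_l=L[q_J,\eta_l]$ and $b_l=B_l^J$, and let $b_{l1},\ldots,b_{lk}$ be the values of $b_l$ on the cells of $J$. For each such $l$, let $W_J$ place at $b_l$ the mass

$$\exp\{-k(\Psi(\eta_l)-\langle\eta_l,B_l\rangle)\}\Big/\prod_{i=1}^kb_{li}.$$

Take the prior supplied by Lemma 1.

Fix a data sequence for which the conclusions of Lemma 1, (3.2) and the convergences above hold, and let $J=J_n$. By Lemma 1, we may replace the posterior by the law of $b_l$ when $l$ has probability proportional to $e^{-kV_l}$, where

$$V_l=\Psi(\eta_l)-\langle\eta_l,B_l\rangle+\langle Y_n/k,b_l\rangle.$$

Every fixed member of $D(q)$ belongs to $D(q_J)$ for large $n$. In particular, we can define

$$e_l=\Psi(\eta_l)+\langle y-\eta_l,B_l\rangle-\Psi(y),$$

which is nonnegative by (5.1). By (3.2) and the convergence of $Y_n/k$,

$$|V_l-\Psi(y)-e_l|\le o(1)(1+|B_l|)\quad\text{uniformly in }l. \tag{5.2}$$

Fix $v$ with $y+v\in D(q)$. Apply (5.1) with $(x,z)=(\eta_l,y+v)$ and with $(x,z)=(y+v,y)$. Adding the results gives, for large $n$,

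$$\langle v,B_l\rangle\ge\langle v,L[q_J,y+v]\rangle-e_l. \tag{5.3}$$

Taking $v$ to be a small negative constant shows that $|B_l|\le C(1+e_l)$, with $C$ independent of $l$ and of large $n$. The right side of (5.2) is therefore $o(1)(1+e_l)$.

Next, (5.1) gives $e_l\le\langle y-\eta_l,B_l-L[q_J,y]\rangle$. For fixed $\eta_l\in D(q)$ this bound tends to $\langle y-\eta_l,L[q,\eta_l]-L[q,y]\rangle$, which is small when $\eta_l$ is close to $y$. Given $\varepsilon>0$, it follows that for large $n$ some index has $V_l\le\Psi(y)+\varepsilon/3$, while every index with $e_l>\varepsilon$ has $V_l\ge\Psi(y)+2\varepsilon/3$. The probability of $\{e_l>\varepsilon\}$ is thus at most $ke^{-k\varepsilon/3}$, which tends to 0.

Finally, let $f\in C^1$ and use (5.3) with $v=\pm\theta f$ for small $\theta>0$:

$$\langle f,L[q_J,y+\theta f]\rangle-e_l/\theta\le\langle f,B_l\rangle\le\langle f,L[q_J,y-\theta f]\rangle+e_l/\theta.$$

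Let $n\to\infty$ and then $\theta\to0$. We find that $\langle f,B_l\rangle$ concentrates at $\langle f,L[q,y]\rangle$, and by (3.2) so does $\langle f,b_l\rangle$. The functions in $C^1$ generate the topology of $\mathcal M$, so the lemma follows. □

For the next two lemmas, let $L$ be a censoring-free limit and let $\mathcal G$ be the open set in its definition. Fix $a\in\mathcal H$ and write

$$m_f(u)=\langle f,L(a/u)\rangle,\qquad f\in C^1,\ u\in C^1_+.$$

Call $p\in C^1_+$ *admissible at* $u$ if

$$-p'/p-u'/u-a/u\in\mathcal G.$$

This is an open condition on $(p,u)$. An admissible $p$ exists at every $u$: for $\gamma\in\mathcal G$, take $p(t)=u(t)^{-1}\exp\{-\int_0^t(\gamma+a/u)\}$.

If $p$ is admissible at $u_1,\ldots,u_r$, then Lemma 2 with $q=pa$ and $y_j=pu_j$ gives

$$\sum_{j=1}^rm_{p(u_{j+1}-u_j)}(u_j)\ge0,\qquad u_{r+1}=u_1. \tag{5.4}$$

Admissible weights are strictly positive and may fill only a small open set, so (5.4) cannot be localized in time directly. We first extract from it an identity that is linear in the weight.

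**LEMMA 4.** *Let $E$ be a finite-dimensional subspace of $C^1$ containing the constant function $\mathbf 1$, and put $E_+=E\cap C^1_+$. For every $f\in C^1$, the function $m_f$ is locally bounded and Lebesgue measurable on $E_+$. If $\partial_w$ denotes the distributional derivative in the direction $w\in E$, then*

$$\partial_wm_f=\partial_{\mathbf 1}m_{fw}\quad\text{on }E_+. \tag{5.5}$$

*Moreover, for $p\in C^1_+$ and $v\in E$,*

$$\partial_{\mathbf 1}m_{pv^2}\le0\quad\text{on }\{u\in E_+:p\text{ is admissible at }u\}. \tag{5.6}$$

PROOF. Suppose $p$ is admissible throughout an open ball in $E_+$. By (5.4), Theorem A.1 applies to the linear functionals $w\mapsto m_{pw}(u)$. It gives a concave function $\Psi$ on the ball with $m_{pw}=\partial_w\Psi$ for $w\in E$, and shows that each $m_{pw}$ is locally bounded and measurable. Distributional derivatives commute, so on the ball

$$\partial_wm_p=\partial_w\partial_{\mathbf 1}\Psi=\partial_{\mathbf 1}m_{pw}. \tag{5.7}$$

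Given $u\in E_+$ and $f\in C^1$, choose $p$ admissible at $u$. For small $\varepsilon>0$, both $p$ and $p+\varepsilon f$ are admissible on a ball around $u$. Since $m_f=(m_{p+\varepsilon f}-m_p)/\varepsilon$, the function $m_f$ is locally bounded and measurable there. Subtracting the two instances of (5.7) proves (5.5) near $u$, and hence on $E_+$.

On a ball where $p$ is admissible, (5.5) with $f=pv$ and $w=v$ gives

$$\partial_{\mathbf 1}m_{pv^2}=\partial_vm_{pv}=\partial_v^2\Psi\le0.$$

This proves (5.6). □

**LEMMA 5.** *For $a_1,a_2\in\mathcal H$, we have $L(a_1)\le L(a_2)$ as measures on the set $\{a_1<a_2\}$.*

PROOF. The set is open in $[0,1]$. It therefore suffices to prove

$$\langle f,L(a_1)\rangle\le\langle f,L(a_2)\rangle \tag{5.8}$$

when $f=\chi^2$, $\chi\in C^1$, and $a_1<a_2$ on the closed support of $\chi$.

*Step 1.* Suppose that $a_i=a/u_i$ for some $a\in\mathcal H$ and $u_1,u_2\in C^1_+$. Then $u_1>u_2$ on the support of $\chi$. Choose $p_i$ admissible at $u_i$, and put

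$$\tilde u_1=u_1-\theta f/p_1,\qquad\tilde u_2=u_2+\theta f/p_2,\qquad w=\tilde u_1-\tilde u_2.$$

Fix $\theta>0$ so small that $\tilde u_i\in C^1_+$, $p_i$ is admissible at $\tilde u_i$, and $w>0$ on the support of $\chi$.

By compactness, there are $p_3,\ldots,p_s$ such that one of them is admissible at each point of the segment from $\tilde u_2$ to $\tilde u_1$. For $3\le j\le s$, put $v_j=\chi\sqrt{w/p_j}$ where $w>0$ and $v_j=0$ elsewhere. Then $v_j\in C^1$ and $p_jv_j^2=fw$.

Let $E$ be spanned by $\mathbf 1,\tilde u_1,\tilde u_2,v_3,\ldots,v_s$. By (5.5) and (5.6),

$$\partial_wm_f=\partial_{\mathbf 1}m_{fw}\le0$$

on a neighborhood of the segment in $E$. Thus, for every smooth probability density $\varphi$ on $E$ supported sufficiently near 0,

$$\int m_f(\tilde u_1+z)\varphi(z)\,dz\le\int m_f(\tilde u_2+z)\varphi(z)\,dz. \tag{5.9}$$

It remains to remove the averaging. The case $r=2$ of (5.4) says that $m_g(\hat u)\le m_g(u)$ when $g=p(\hat u-u)$ and $p$ is admissible at both $u$ and $\hat u$. Use this with $p=p_i$, $u=u_i$ and $\hat u=\tilde u_i+z$ for small $z\in E$. Then $g=-\theta f+p_1z$ for $i=1$, and $g=\theta f+p_2z$ for $i=2$. The total masses $m_{\mathbf 1}(\tilde u_i+z)$ stay bounded as $z\to0$, by Lemma 4. Hence

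$$m_f(u_1)\le\liminf_{z\to0}m_f(\tilde u_1+z),\qquad\limsup_{z\to0}m_f(\tilde u_2+z)\le m_f(u_2).$$

Shrinking the support of $\varphi$ in (5.9) gives (5.8).

*Step 2.* Now let $a_1$ and $a_2$ be general, and fix $\gamma\in\mathcal G$. Let $g_n(a)$ be the expectation under $(a,\gamma)$ of the statistic $\int_{\mathcal M}e^{-\langle f,B\rangle}\,d\Pi_n$. This statistic takes values in $[0,1]$, and the law of the sample depends continuously on $a$ in total variation. Hence $g_n$ is continuous on $\mathcal H$. Also $g_n(a)\to e^{-\langle f,L(a)\rangle}$ for every $a$.

The set $\mathcal H$ is open in a Banach space. Baire's theorem on pointwise limits of continuous functions therefore shows that $a\mapsto\langle f,L(a)\rangle$ has a dense set of continuity points. Choose such a point $a_0$ with $a_1<a_0<a_2$ on the support of $\chi$.

Since $C^1_+$ is dense in $\mathcal H$, we can approximate $a_0$ uniformly by functions $a_1/u$ with $u\in C^1_+$. Step 1 applies to $a_1$ and any sufficiently close approximant. Continuity at $a_0$ then gives $\langle f,L(a_1)\rangle\le\langle f,L(a_0)\rangle$. Approximation by functions $a_2/u$ gives $\langle f,L(a_0)\rangle\le\langle f,L(a_2)\rangle$ in the same way. □

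PROOF OF THEOREM 4.1. Necessity is Lemma 2. For sufficiency, apply Lemma 3. When $\gamma\in\mathcal H$, the pair $(q,y)$ defined there satisfies $y\in D(q)$ and (4.1). □

PROOF OF THEOREM 4.2. (i) Write $L(c)$ for the limit at the constant hazard rate $c>0$. By Lemma 5 these measures increase with $c$, so the right limits $L(c+)$ exist in total variation for $c\ge0$. The function $(t,c)\mapsto L(c+)[0,t]$ is right continuous and has nonnegative increments over rectangles. It defines an area measure $\mu$ with

$$\mu(\Gamma\times[0,c])=L(c+)(\Gamma). \tag{5.10}$$

By monotonicity, (4.3) holds for constant hazard rates. Conversely, (4.3) for constants forces (5.10), which proves uniqueness.

Let $a\in\mathcal H$ and $0<\varepsilon<\min a$. Partition $[0,1]$ into finitely many intervals, on each of which there are constants $c_1,c_2$ with

$$a-\varepsilon<c_1<a<c_2<a+\varepsilon.$$

On such an interval, Lemma 5 gives

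$$L^-_\mu(a-\varepsilon)\le L(c_1)\le L(a)\le L(c_2)\le L^+_\mu(a+\varepsilon).$$

Summing over the intervals and letting $\varepsilon\downarrow0$ proves (4.3).

If $\mu$ is graph-null, then $L=L_\mu$ is continuous by dominated convergence. Conversely, (4.3) implies

$$L(a-\varepsilon)\le L^-_\mu(a)\le L^+_\mu(a)\le L(a+\varepsilon),$$

so continuity of $L$ forces $L^-_\mu(a)=L^+_\mu(a)$.

(ii) Put $D(q)=C^1_+$ and $L[q,y]=L_\mu(q/y)$. This map is continuous. The left side of (4.2) equals

$$\int\sum_{j=1}^r\{y_{j+1}(t)-y_j(t)\}\,I(cy_j(t)<q(t))\;\mu(dt,dc).$$

For fixed $(t,c)$, let $\psi(x)=\min(x,q(t)/c)$, with $\psi(x)=x$ if $c=0$. This function is concave, and $I(cx<q(t))$ is a supergradient at $x$. The integrand is therefore at least $\sum_j\{\psi(y_{j+1}(t))-\psi(y_j(t))\}=0$. Lemma 3 now supplies the prior. □

PROOF OF THEOREM 4.3. The hypothesis implies that $L$ is continuous on $\mathcal H$. By Theorem 4.2, $L=L_\mu$ for a graph-null $\mu$.

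Let $\psi$ be a positive continuous function of period 1 with mean $\bar\psi$, and put $a_{N,\omega}(t)=\psi(Nt+\omega)$. The Lebesgue measure of $\{\omega\in[0,1]:a_{N,\omega}(t)>c\}$ depends on neither $N$ nor $t$. Fubini's theorem and the formula for $L_\mu$ thus give, for continuous $f$,

$$\int_0^1\langle f,L(a_{N,\omega})\rangle\,d\omega=\int_0^1\langle f,L(\psi(\omega))\rangle\,d\omega,$$

where $\psi(\omega)$ on the right is a constant hazard rate. As $N\to\infty$, the chf of $a_{N,\omega}$ tends uniformly to $\bar\psi t$. By bounded convergence, the left side tends to $\langle f,L(\bar\psi)\rangle$.

Now let $\psi$ approximate a function with two positive values, while staying between them. It follows that the continuous function $c\mapsto\langle f,L(c)\rangle$ is affine. Hence $L(c)=B_0+c\nu$, where $B_0=L(0+)$ and $\nu=L(2)-L(1)\ge0$. By (5.10),

$$L(a)(dt)=B_0(dt)+a(t)\,\nu(dt).$$

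Continuity at $a\equiv1$ gives $\kappa>0$ such that $\langle h,\nu\rangle\le1$ for all continuous $h\ge0$ with $\int_0^1h\le\kappa$. So $\nu$ has a density $\alpha\le1/\kappa$, and (4.4) is proved.

Suppose next that $L$ extends continuously to $\mathcal A$. Let $\overline\alpha(t)$ and $\underline\alpha(t)$ be the limits of the essential supremum and infimum of $\alpha$ over shrinking neighborhoods of $t$. They are upper and lower semicontinuous, respectively, and $\underline\alpha\le\overline\alpha$.

Fix $A\in\mathcal A$ and divide $[0,1]$ into $N$ equal intervals $\Gamma_i$. For each $i$, choose a continuous probability density $h_i$ on $[0,1]$, supported within distance $1/N$ of $\Gamma_i$, such that

$$\int\alpha h_i\ge\sup_{\Gamma_i}\overline\alpha-1/N.$$

The hazard rates $1/N+\sum_iA(\Gamma_i)h_i$ belong to $\mathcal H$, and their chfs tend uniformly to $A$. Passing to the limit in (4.4) gives

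$$\langle f,L(A)-B_0\rangle\ge\int f\,\overline\alpha\,dA\qquad\text{for continuous }f\ge0.$$

The same construction with infima gives the upper bound $\int f\underline\alpha\,dA$. Hence $L(A)=B_0+\overline\alpha\,dA$, and $\underline\alpha=\overline\alpha$ almost everywhere with respect to $A$.

This holds for every $A\in\mathcal A$. Every uncountable Borel set carries an atomless probability measure, so $\{\underline\alpha<\overline\alpha\}$ is countable. The function $\overline\alpha$ is continuous outside this set, and it is the required version of $\alpha$. □

## APPENDIX

The following form of Rockafellar's theorem is included for completeness [see Rockafellar (1970), Theorem 24.8].

**THEOREM A.1.** *Let $D$ be a nonempty convex subset of a real vector space, and let $\Lambda_u$ be a linear functional for each $u\in D$. Suppose that $\sum_{j=1}^r\Lambda_{u_j}(u_{j+1}-u_j)\ge0$ whenever $u_1,\ldots,u_r\in D$ and $u_{r+1}=u_1$. Then there is a finite concave function $\Psi$ on $D$ such that*

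$$\Psi(v)\le\Psi(u)+\Lambda_u(v-u)\qquad\text{for all }u,v\in D.$$

*If $D$ is open in a finite-dimensional space, then $u\mapsto\Lambda_u$ is locally bounded, and it is the gradient of $\Psi$ both almost everywhere and in the sense of distributions.*

PROOF. Fix $u_0\in D$. Let $\Psi(u)$ be the infimum of $\sum_{j=0}^{r-1}\Lambda_{u_j}(u_{j+1}-u_j)$ over all chains $u_0,u_1,\ldots,u_r=u$ in $D$ with $r\ge1$. As an infimum of affine functions, $\Psi$ is concave. Closing a chain into a cycle shows that $\Psi(u)\ge-\Lambda_u(u_0-u)$, so $\Psi$ is finite. Appending $v$ to a chain that ends at $u$ gives the stated inequality.

A finite concave function on an open convex set in finite dimensions is locally Lipschitz and differentiable almost everywhere [Rockafellar (1970), Theorems 10.4 and 25.5]. Its supergradients are therefore locally bounded, and they equal the gradient wherever it exists. For a locally Lipschitz function, this gradient is also the distributional one. □

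## REFERENCES

AFRIAT, S. N. (1967). The construction of utility functions from expenditure data. *Internat. Econom. Rev.* **8** 67–77.

BARRON, A., SCHERVISH, M. J. and WASSERMAN, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27** 536–561.

BERK, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* **37** 51–58.

DE BLASI, P., LIJOI, A. and PRÜNSTER, I. (2013). An asymptotic analysis of a class of discrete nonparametric priors. *Statist. Sinica* **23** 1299–1321.

DEY, J., ERICKSON, R. V. and RAMAMOORTHI, R. V. (2003). Some aspects of neutral to right priors. *Internat. Statist. Rev.* **71** 383–401.

FREEDMAN, D. A. (1963). On the asymptotic behavior of Bayes' estimates in the discrete case. *Ann. Math. Statist.* **34** 1386–1403.

HJORT, N. L. (1990). Nonparametric Bayes estimators based on beta processes in models for life history data. *Ann. Statist.* **18** 1259–1294.

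HJORT, N. L. (1992). On inference in parametric survival data models. *Internat. Statist. Rev.* **60** 355–387.

JAMES, L. F. (2008). Large sample asymptotics for the two-parameter Poisson–Dirichlet process. In *Pushing the Limits of Contemporary Statistics. IMS Collections* **3** 187–199.

KIM, Y. (1999). Nonparametric Bayesian estimators for counting processes. *Ann. Statist.* **27** 562–588.

KIM, Y. and LEE, J. (2001). On posterior consistency of survival models. *Ann. Statist.* **29** 666–686.

KIM, Y. and LEE, J. (2004). A Bernstein–von Mises theorem in the nonparametric right-censoring model. *Ann. Statist.* **32** 1492–1512.

KLEIJN, B. J. K. and VAN DER VAART, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.* **34** 837–877.

LINERO, A. R. (2026). A simple example of Bayesian nonparametric inconsistency. Preprint, arXiv:2607.28958.

ROCHET, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *J. Math. Econom.* **16** 191–200.

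ROCKAFELLAR, R. T. (1970). *Convex Analysis.* Princeton Univ. Press.
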